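# A Sharp Threshold for Exponential Growth in Householder QR Factorization with Reduced-Precision Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner, Köhler, Liu, and Oktay observed that half-precision Householder QR overflows on large random matrices unless the norms are accumulated in higher precision. We prove that reduced-precision norms cause an exponential instability, even with an unbounded exponent range. In our setting, the $m\times n$ input is Gaussian and the sums of squares are formed by recursive summation with unit roundoff $u$. The reflectors are applied one at a time with normwise accuracy $u\log^2m$ or better, which allows low-precision storage with pairwise or high-precision inner products. The results hold with probability tending to one as $u\to0$, for $u^{-6/5-\delta}\le m\le u^{-2+\delta}$ and $\log(mu)$ a constant factor away from the powers of two.

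For an explicit $\mu$ of order $mu/\log(mu)$, let $N=m/\mu^4$. If $N\to\infty$, the growth factor is $1+o(1)$ during the first $(t_*-\epsilon)N$ columns, where $t_*\approx0.350$. After $(t_*+\epsilon)N+O(\log m)+\ell$ columns it is at least $(c\mu)^\ell$, for $\ell$ up to a small power of $m$. If the remaining operations are accurate to $m^{-2}$, we determine its logarithm asymptotically for $n\le m/2$ with $n/\log m\to\infty$.

**Novelty statement.** The stagnation of a floating-point norm is shown to produce exponential element growth in Householder QR on Gaussian matrices. In the regime above, the column at which growth begins is located, including the leading constant.

## 1 Introduction

Householder QR is the standard example of a factorization without element growth, because orthogonal transformations preserve the length of every column. Rounding errors do not change this while $mnu$ is small. In half precision (fp16), however, $1/u=2048$, and matrices of ordinary size lie far outside that range.

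Higham gave the standard columnwise backward error bound of order $mnu$ [8, Thm. 19.4]. Connolly and Higham reduced it to order $\sqrt{mn}\,u$ under probabilistic assumptions on the rounding errors [6]. Yang, Fox, and Sanders analyzed variants whose inner products or panels use a higher precision [15]. More recently, Benner, Köhler, Liu, and Oktay proposed mpWYQR, in which only the norms in the reflector construction are accumulated in high precision [1]. Their uniform fp16 variant, rWYQR, overflows on large random matrices, whereas mpWYQR does not. They attribute the failure to the range of fp16 in the norm evaluation. Their error bounds for the two methods differ only by a constant factor.

It is well known that a long recursive sum of positive numbers stagnates [4, 12], so that the norm is underestimated and the reflector is not orthogonal. This spoils the accuracy from the first column on, but it does not by itself explain overflow. A faulty reflector stretches a single direction, and the other columns of a tall random matrix are almost orthogonal to that direction.

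In this work, we show that these small stretches reinforce one another until the trailing columns become nearly parallel. From then on, each step multiplies them by a large factor. For Gaussian matrices, under the assumptions in the abstract and with $m\le u^{-4/3+\delta}$, the growth factor $\rho_n$ satisfies

$$
\rho_n=1+o(1)\quad\text{for } n\le(t_*-\epsilon)N,\qquad \rho_n\ge\exp(m^c)\quad\text{for } n\ge(t_*+\epsilon)N .
$$

Here $N$ is of order $\log^4(mu)/(m^3u^4)$. For $u^{-4/3+\delta}\le m\le u^{-2+\delta}$ the same upper bound on the onset holds with $O(\log m)$ extra columns. With accurate sums of squares, the backward error at the threshold tends to zero. The extra care that mpWYQR spends on norms therefore cannot simply be dropped, and the constant-factor comparison in [1] does not extend to large matrices. We know of no earlier growth result of this kind.

Several tools are borrowed. We view Householder QR as a sequence of column operations, as in its known connection with modified Gram–Schmidt [3], and we use the compact WY representation [9, 14]. Equation (4.10) below is a form of Pastur's equation [13], and (4.11) is a bound of the type in Lehner's formula [11].

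Section 2 collects background material, and Section 3 specifies the algorithms. Section 4 contains the analysis, with the main results in Theorems 4.5 and 4.9 and Corollary 4.10. Section 5 relates them to the experiments in [1], and Section 6 concludes.

## 2 Preliminaries

### 2.1 Floating-point arithmetic and stagnation

We use binary arithmetic with round to nearest, unit roundoff $u$, and an unbounded exponent range. Scaling by powers of two thus has no effect on rounding. Unmarked norms are $2$-norms.

**Lemma 2.1.** *Let $s$ be the recursive sum of floating-point numbers $\pi_1,\dots,\pi_l\ge0$, and let $\Lambda$ be a power of two.*

*(a) $\pi_1\le s\le2\sum\pi_i$ and $\sum\pi_i\le(1+lu)s$.*

*(b) $s\le\max\{\pi_1,\Lambda\}+2\sum_{i>1,\ \pi_i\ge u\Lambda}\pi_i$.*

*(c) If at least $3/u$ terms exceed $u\Lambda/2$, then $s\ge\Lambda$.*

*Proof.* For a floating-point number $t$ we have $t\le\mathrm{fl}(t+\pi)\le t+2\pi$, and every addition has error at most $us$. This gives (a). Rounding is monotone, so we may start the sum from $\max\{\pi_1,\Lambda\}$. Terms below $u\Lambda$ then have no effect, which gives (b). A term above $u\Lambda/2$ raises a partial sum below $\Lambda/2$ by at least $u\Lambda/4$, or carries it to $\Lambda/2$. It raises a partial sum in $[\Lambda/2,\Lambda)$ by at least $u\Lambda$. This gives (c). ∎

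### 2.2 Gaussian estimates

Let $g$ be a standard Gaussian vector. We use the following facts.

**(G1)** A $1$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The singular values of an $m\times j$ Gaussian matrix, $j\le m$, lie within $\sqrt j+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [7].

**(G2)** If $H\succeq0$, then $|g^THg-\operatorname{tr}H|\le2\|H\|_F\sqrt t+2\|H\|t$ with probability at least $1-2e^{-t}$ [10].

**(G3)** $\Pr(\|Hg\|\le\theta\|H\|_F)\le\sqrt e\,\theta$. This is Markov's inequality applied to $\mathbb E\exp(-t\|Hg\|^2/\|H\|_F^2)\le(1+2t)^{-1/2}$ with $t=1/(2\theta^2)$.

**(G4)** If $A$ is Gaussian with $m$ rows and $\psi$ is continuous, then

$$\mathbb E\max_{\|p\|=1}(\|Ap\|+\psi(p))\le\sqrt m+\mathbb E\max_{\|p\|=1}(g^Tp+\psi(p)).$$

This is the Sudakov–Fernique inequality [2, Thm. 2.2.3] for the processes $y^TAp+\psi(p)$ and $g^Tp+g'^Ty+\psi(p)$, where $\|y\|=1$ and $g'$ is an independent Gaussian vector; compare [7].

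We write $\operatorname{su}$ and $\operatorname{sl}$ for the strictly upper and lower triangular parts. By dyadic splitting, they increase the norm of a $j\times j$ matrix by a factor of at most $1+\log_2j$.

### 2.3 The threshold constant

Define $I_1,I_2,\ldots=1,1,3,13,71,461,\dots$ by $k!=\sum_{i=1}^kI_i\,(k-i)!$. These numbers count indecomposable permutations [5], so $0<I_k\le k!$. The function

$$\varphi(\omega)=1-\sum_{k\ge1}\frac{I_k}{k!}\,\omega^k$$

is decreasing on $[0,1)$ and has a unique zero $\omega_*<0.7$. We set

$$t_*=\int_0^{\omega_*}\varphi(\omega)\,d\omega .$$

Summing the series gives $\omega_*\approx0.578$ and $t_*\approx0.350$. On comparing coefficients, the recurrence for $I_k$ becomes

$$\int_0^\omega\frac{\varphi(s)}{1+s-\omega}\,ds=\omega,\qquad0\le\omega<1.\tag{2.1}$$

On any interval $[0,\omega_1]$ with $\omega_1<1$, this equation has no other bounded measurable solution, up to null sets. Indeed, differentiation shows that the difference of two solutions satisfies $\psi(\omega)=-\int_0^\omega\psi(s)(1+s-\omega)^{-2}ds$ almost everywhere, and Gronwall's inequality applies.

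## 3 Reduced-Precision Variants

As in the error analysis of [1], reflectors are applied one at a time. At step $k$, the *active part* of a column consists of its rows $k,\dots,m$. Let $y$ be the active part of column $k$, and set

$$r=\mathrm{fl}\big(\sqrt{\mathrm{fl}(y^Ty)}\big),\qquad z=y+\operatorname{sign}(y_1)\,re_1,\qquad\widehat R_{kk}=-\operatorname{sign}(y_1)\,r,$$

with $\operatorname{sign}(0)=1$. The step is skipped if $y=0$. The reflector is $I-\beta zz^T$, with one of two choices of $\beta$.

- **(V1)** The formula used in LAPACK: $\beta=1/(r(r+|y_1|))$. We put $\vartheta=1$.
- **(V2)** The construction of [1, Sect. 3] in uniform precision. Compute the norm $r'$ of $\mathrm{fl}(z)$ and the vector $v=\mathrm{fl}(\mathrm{fl}(z)/r')$, and let $\beta=\mathrm{fl}(2/\mathrm{fl}(v^Tv))/r'^2$. We put $\vartheta=2$.

All these sums of squares are evaluated recursively, in the natural order, in precision $u$. Lemma 2.1(a) shows that both variants satisfy

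$$\|z\|\le3\|y\|,\qquad\beta\le3/r^2,\qquad\|y\|^2\le2(1+mu)r^2.\tag{3.1}$$

The active part $b$ of each later column is replaced by $b-gz+f$, where

$$g=\beta(z^Tb+\varepsilon),\qquad|\varepsilon|\le\eta\|z\|\|b\|,\qquad\|f\|\le\eta(\|b\|+|g|\|z\|).\tag{3.2}$$

Each input column $a_j$ may also be perturbed initially by at most $\eta\|a_j\|$. The errors are arbitrary, except that everything computed in column $j$ is a function of $a_1,\dots,a_j$. We assume

$$0\le\eta\le u\log^2m .$$

By the standard bounds [8, Chaps. 3 and 4], this covers storage and updates in precision $u$ when the inner products $z^Tb$ are summed pairwise or accumulated in a precision $u_h\le u/m$. It also covers exact updates. It does not cover recursive accumulation of $z^Tb$ in precision $u$.

The entries of $A$ are independent standard Gaussians. The *growth factor* $\rho_n$ is the largest norm of an active part during the factorization of the first $n$ columns, divided by $\max_{j\le n}\|a_j\|$. Later columns do not affect earlier ones, so we may take $A$ to be $m\times m$.

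Fix $0<\delta<1/2$ and let $u\to0$. Throughout, we assume that

$$u^{-6/5-\delta}\le m\le u^{-2+\delta},\qquad(2+\delta)\log(mu)\le h\le(4-\delta)\log(mu)\ \text{ for a power of two } h.\tag{3.3}$$

The second condition excludes the sizes at which the stagnation level moves from one binade to the next. Define

$$\mu=\frac{\vartheta\,mu}{h},\qquad N=\frac m{\mu^4}.$$

## 4 Error Analysis

The abbreviation *whp* means with probability tending to one. The letters $c,C$ denote positive constants, which may depend on $\delta$ and on other fixed parameters. We write $a\lesssim b$ for $a\le b\log^Cm$, and $a\ll b$ for $a\le bm^{-c}$. Put $n_0=\lceil N+\log^2m\rceil$ and $\kappa=\sqrt{n_0/m}$. Since $\mu\lesssim mu\lesssim\mu$, assumption (3.3) gives

$$\mu^2\ll m\ll\mu^6,\qquad n_0\ll\mu^2,\qquad n_0^2\ll m,\qquad n_0\ll1/u,\qquad\kappa\mu\ll1,\qquad n_0\eta\sqrt m\ll1.\tag{4.1}$$

### 4.1 Column operations and stagnating norms

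Pad the vector $z$ of step $k$ with leading zeros to obtain $z_k\in\mathbb R^m$. Define vectors in $\mathbb R^m$ by

$$b_j^{(1)}=a_j+f_{0j},\qquad x_k=b_k^{(k)},\qquad b_j^{(k+1)}=b_j^{(k)}-g_{kj}x_k+f_{kj}\quad(j>k).\tag{4.2}$$

Here $f_{0j}$ is the input perturbation, $g_{kj}$ is the coefficient in (3.2), and $f_{kj}$ is the part of $f$ below row $k$. Since $x_k$ and $z_k$ agree below row $k$, rows $k,\dots,m$ of $b_j^{(k)}$ are exactly the computed active part of column $j$. We call $x_k$ the $k$th *pivot* and put

$$q_k=\frac{x_k}{\|x_k\|},\qquad\xi_k=\frac{z_k-x_k}{\|x_k\|},\qquad\mu_k=\beta_k\|x_k\|^2,\qquad P_k=I-\beta_kx_kz_k^T=I-\mu_kq_k(q_k+\xi_k)^T.$$

Let $M_1=I$ and $M_{k+1}=P_kM_k$, and set

$$K_k=M_k^TM_k,\qquad F_k=\operatorname{tr}K_k,\qquad J_k=\operatorname{tr}K_k^2 .$$

The matrix $M_k$ is independent of $a_k,a_{k+1},\dots$. Hence, by (G1), whp

$$\|M_ka_j\|\le\sqrt{F_k}\log m,\qquad\|K_ka_j\|\le\sqrt{J_k}\log m\qquad(k\le j\le m).\tag{4.3}$$

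Let $A_j$, $X_j$, $Z_j$ collect the first $j$ vectors $a_k$, $x_k$, $z_k$, and let $G_j=(g_{kl})$ be the $j\times j$ strictly upper triangular matrix of coefficients. Let $\Pi$ project onto the first $n_0$ coordinates. By (G1), whp all columns of $A$ have norm $(1+o(1))\sqrt m$, and every unit vector $p$ satisfies

$$\|A_{n_0}p\|=(1+o(1))\sqrt m,\qquad\|\Pi A_{n_0}p\|\le3\sqrt{n_0}.$$

Moreover, the last $\lceil m/3\rceil$ entries of $A_{n_0}p$ have squared norm at least $0.3m$.

We call $x$ *flat with scale $\sigma>0$* if $x=\sigma(A_{n_0}p+f)$ with $\|p\|=1$ and $\|f\|\le u^{-1/2}/\log m$. The first lemma controls the computed norms of all flat vectors simultaneously.

**Lemma 4.1.** *Whp, every flat pivot $x_k$ with $k\le2m/3$ has an active part of norm at least $\|x_k\|/2$ and satisfies*

$$z_k^Tx_k\ge\|x_k\|^2/4,\qquad r_k^2\le C\|x_k\|^2/\mu,\qquad c\mu\le\mu_k\le Cmu.$$

*If also $k\le n_0$ and the scale is $1+o(1)$, then $\mu_k=(1+o(1))\mu$.*

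*Proof.* The bound on the active part $y$ follows from the preceding paragraph, and $z_k^Tx_k\ge\|y\|^2$. The upper bound on $\mu_k$ follows from (3.1).

Let $\tau_+^2=(2+\delta/2)\log(mu)$ and $\tau_-^2=(2-\delta/4)\log(mu)$. Fix a unit vector $p$. The squared distance from $A_{n_0}p$ to the cube $[-\tau_+,\tau_+]^m$ has mean $O(me^{-\tau_+^2/2})\ll1/u$. The expected number of entries of modulus above $\tau_-$ is $\gg1/u$. Apply (G1) and Chernoff's bound on an $m^{-1/2}$-net of the sphere, which has $\exp(O(n_0\log m))$ points. As $n_0\ll1/u$, whp for all unit $p$ the squared distance is $\ll1/u$ and at least $4/u$ entries exceed $\tau_--2$ in modulus.

Now let $x_k$ be flat. Its squared distance to $\sigma[-\tau_+,\tau_+]^m$ is $o(\sigma^2/u)$. Put $h'=(1-\delta/10)\sigma^2h$, which exceeds $\sigma^2\tau_+^2$ by a constant factor. Then the entries with $y_i^2\ge(1-o(1))h'$ contribute only $o(\sigma^2/u)$ to $\|y\|^2$. Let $\Lambda$ be the least power of two with $u\Lambda\ge h'$. We obtain $y_1^2=o(\Lambda)$, and Lemma 2.1(b) gives $r^2\le(1+o(1))\Lambda\le C\|x_k\|^2/\mu$. For (V1) it follows that $\beta\ge c/\Lambda$.

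For (V2), apply Lemma 2.1(b) to $v$ with the least power of two $\Lambda'$ for which $ur'^2\Lambda'\ge h'$. Together with Lemma 2.1(a), this yields

$$(1-o(1))z_1^2\le2/\beta\le(1+o(1))\max\{z_1^2,r'^2\Lambda'\}.$$

Again $\beta\ge c/\Lambda$, so $\mu_k\ge c\mu$ in both variants.

Finally, suppose $k\le n_0$ and $\sigma=1+o(1)$. Then $\Lambda=h/u$. Only $o(1/u)$ entries are inactive or are changed by more than $1$ by $f$. At least $3/u$ of the rounded squares therefore exceed $h/2$, and Lemma 2.1(c) gives $r^2=(1+o(1))\Lambda$. In (V2), Lemma 2.1(a,b) then gives $r'^2=(1+o(1))\Lambda$, so $\Lambda'=1$. In both variants $\beta=(1+o(1))\vartheta/\Lambda$. ∎

For a flat pivot, $x_k$ is an eigenvector of $P_k$ with eigenvalue $1-\beta_kz_k^Tx_k$, of modulus at least $\mu_k/5$. The error $\varepsilon$ in (3.2) can therefore be moved in front of the step. Using also $|g_{kj}|\|x_k\|=\|b_j^{(k)}-b_j^{(k+1)}+f_{kj}\|$, we obtain

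$$b_j^{(k+1)}=P_k(b_j^{(k)}+f')+f_{kj},\qquad\|f'\|\le C\eta\|b_j^{(k)}\|,\qquad\|f_{kj}\|\le C\eta(\|b_j^{(k)}\|+\|b_j^{(k+1)}\|).\tag{4.4}$$

Consequently, if $x_1,\dots,x_{k-1}$ are flat and $\|M_l^{-1}\|\le3$ for $l\le k$, then

$$b_j^{(k)}=M_k(a_j+\Delta a_j),\qquad\|\Delta a_j\|\le Ck\eta\max_{l\le k}\|b_j^{(l)}\|.\tag{4.5}$$

We also need a lower bound for $P_k$. If $s=q_k^Ty$ and $t=\xi_k^Ty$, then $\|P_ky\|^2=\|y\|^2-s^2+((\mu_k-1)s+\mu_kt)^2$. Minimizing over $s$ gives, for $\mu_k\ge4$,

$$\|P_ky\|^2\ge\|y\|^2-2(\xi_k^Ty)^2.\tag{4.6}$$

Next we show that the pivots remain flat as long as $F_k$ remains close to $m$.

**Lemma 4.2.** *Fix a constant $Q\ge0$. Whp, the following hold for every $k\le n_0$ such that $F_1,\dots,F_k\le2m\log^Qm$.*

*(a) For all $j\ge k$, $\|b_j^{(k)}\|\lesssim\sqrt m$, and (4.5) holds with $\|\Delta a_j\|\lesssim n_0\eta\sqrt m\ll1$.*

*(b) $X_k(I+G_k)=A_k+\Delta A$ with $\|\Delta A\|\ll\sqrt{n_0}$. Every nonzero $x$ in the range of $X_k$ is flat and satisfies $\|\Pi x\|\le4\kappa\|x\|$.*

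*(c) $\|\xi_k\|\le C\mu^{-1/2}$ and $\|M_k^T\xi_k\|\le C\mu^{-1/2}(1+\kappa\|M_k\|)$.*

*(d) $\|M_{k+1}^{-1}\|\le2$.*

*Proof.* We use induction on $k$, so (4.5) is available. Let $b_{\max}=\max_{l\le k}\|b_j^{(l)}\|$. By (4.3) and (4.5), $b_{\max}\lesssim\sqrt m+\sqrt m\,n_0\eta\,b_{\max}$. With (4.1), this proves (a).

By (4.2), the identity in (b) holds with column $j$ of $\Delta A$ equal to $\sum_{l<j}f_{lj}$. Thus $\|\Delta A\|_F\lesssim n_0^{3/2}\eta\sqrt m\ll\sqrt{n_0}$, and (b) follows.

The vector $\xi_k$ is $\pm(r_k/\|x_k\|)e_k$ minus the first $k-1$ entries of $q_k$. Lemma 4.1 and (b) bound its norm. Since $\xi_k=\Pi\xi_k$ and $M_k-I$ maps into the range of $X_k$, the second bound in (c) follows from (b).

For (d), take a unit vector $y$ with entries $y_l$. The same observations give

$$|\xi_l^TM_ly|\le C\mu^{-1/2}|y_l|+C\kappa(1+\|M_ly\|).$$

By (4.6), $\|M_{l+1}y\|^2\ge(1-C\kappa^2)\|M_ly\|^2-C\kappa^2-Cy_l^2/\mu$. Hence $\|M_{k+1}y\|^2\ge1-C(n_0\kappa^2+1/\mu)=1-o(1)$. ∎

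### 4.2 Before the threshold

In this subsection $N\to\infty$, so $n_0\lesssim N$. For $j\le N$ define

$$U_j=\mu G_j,\qquad S_j=(I-U_j)^T(I-U_j),\qquad W_j=\mu^2(A_j^TA_j/m-I).$$

Each $S_j$ has determinant one and is a leading submatrix of $S_{j+1}$. Since $\mu^2\sqrt N=\sqrt m$, (G1) and (G2) show that whp $\|W_j\|\le3$ and the diagonal of $W_j$ is $o(1)$. Matrix error terms are measured in the $2$-norm.

Fix $B\ge4$ and call $j$ *tame* if $\|U_j\|\le B$ and $\|S_j^{-1}\|\le B$. All indices below a tame index are tame.

**Lemma 4.3.** *Whp, uniformly over tame $j\le N-1$:*

*(a) The nonzero singular values of $M_{j+1}-I$ are $(1+o(1))\mu$ times the singular values of $(I-U_j)^{-1}$. In particular, $F_{j+1}=(1+o(1))m$.*

*(b) $\|b_i^{(j+1)}\|=(1+o(1))\sqrt m$ for $j<i\le N$.*

*(c) $S_{j+1}=\operatorname{diag}(S_{j+1})-W_{j+1}+o(1)$.*

*Proof.* By induction on $j$, Lemma 4.2 applies with $k=j$. We drop the subscript $j$, and $E$ denotes any matrix with $\|E\|\ll1$. Triangular parts of such matrices are again of this type.

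We have $X=(A+\Delta A)(I+G)^{-1}$, with $\|G\|=O(1/\mu)$ and $\|\Delta A\|\ll\sqrt m/\mu^2$. All pivots thus have scale $1+o(1)$. By Lemma 4.1, $D_\beta=\operatorname{diag}(\beta_k)=(\mu/m)(I+o(1))$. Moreover, $Z-X=\Pi(Z-X)$, and

$$\|Z-X\|\le\max_kr_k+\|\Pi X\|_F\lesssim\sqrt{m/\mu}+N,\qquad\|\Pi A\|+\|\Pi X\|\lesssim\sqrt N.$$

Hence the singular values of $X$ and $Z$ are $(1+o(1))\sqrt m$. By (4.1), replacing $Z$ with $X$ in the following products changes them only by $E$, and expansion gives

$$\frac\mu mZ^TX=\mu I-U-U^T+E,\qquad\frac{\mu^2}mZ^TA=\mu^2(I+G)^{-T}+W+E.\tag{4.7}$$

Therefore $L=D_\beta\operatorname{sl}(Z^TX)=-U^T+o(1)$. The WY representation

$$M_{j+1}=I-X(I+L)^{-1}D_\beta Z^T$$

proves the first claim in (a). It also gives $\|M_{j+1}-I\|_F=O(\mu\sqrt N)=o(\sqrt m)$. Lemma 4.2 now applies with $k=j+1$.

For $j<i\le N$, equations (3.2) and (4.2) show that $g=(g_{1i},\dots,g_{ji})^T$ satisfies

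$$(I+L)g=D_\beta(Z^Ta_i+\Delta_i),\qquad\|\Delta_i\|\lesssim N\eta m\ll\sqrt m.\tag{4.8}$$

Indeed, each $f_{li}$ contributes at most $\|Z\|\|f_{li}\|\lesssim\eta m$ to $\Delta_i$, and so does each error $\varepsilon$. Since $a_i$ is independent of $Z$, (G1) gives $\|Z^Ta_i\|=O(\sqrt{mN})$ whp, simultaneously for all $i$ and $j$. Thus $\|g\|=O(1/\mu)$. This proves (b), and it shows that $\|U_{j+1}\|=O(1)$.

The derivation of (4.7) used only Lemma 4.2 and $\|U\|=O(1)$, so it now holds at index $j+1$. At that index, the equations (4.8) for the successive columns combine into

$$D_\beta^{-1}G=\operatorname{su}\big(Z^TA-\operatorname{sl}(Z^TX)G\big)+\Delta,\qquad\|\Delta\|_F\lesssim N^{3/2}\eta m\ll m/\mu^2.$$

Multiply by $\mu^2/m$ and insert (4.7). Because $(I+G)^{-T}$ is lower triangular, the result is $U=\operatorname{su}(W+U^TU)+o(1)$. Adding the transpose proves (c). ∎

Thus $S_j$ is a random matrix whose diagonal is determined by the requirement that all its Cholesky pivots equal one. Put $\gamma_0=0$ and $\gamma_j=N^{-1}\operatorname{tr}S_j^{-1}$.

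**Lemma 4.4.** *Whp, uniformly over tame $j\le N-1$, we have $\|U_{j+1}\|\le B$ and*

$$N(\gamma_{j+1}-\gamma_j)=1+N^{-1}\operatorname{tr}S_j^{-2}+o(1),\tag{4.9}$$

$$\gamma_j=\frac1N\sum_{i<j}\frac1{1+\gamma_i-\gamma_j}+o(1),\qquad1-\gamma_j\ge1/B-o(1),\tag{4.10}$$

$$\lambda_{\min}(S_{j+1})\ge\omega_*-\frac1N\sum_{i\le j}\frac1{1+\gamma_i-\omega_*}-o(1),\tag{4.11}$$

*where the sums start at $i=0$.*

*Proof.* Let $s$ be the part of the last column of $S_{j+1}$ above the diagonal. The Schur complement of $S_j$ in $S_{j+1}$ equals one, so

$$(S_{j+1})_{j+1,j+1}=1+s^TS_j^{-1}s,\qquad\operatorname{tr}S_{j+1}^{-1}=\operatorname{tr}S_j^{-1}+1+s^TS_j^{-2}s.$$

By Lemma 4.3(c), $s=-\mu^2A_j^Ta_{j+1}/m+o(1)$. Given $A_j$, the leading term is Gaussian with covariance $(I+o(1))/N$, and $S_j$ is fixed. Now (G2) with $t=\sqrt N$ gives (4.9) and $(S_{j+1})_{j+1,j+1}=1+\gamma_j+o(1)$. Since $\gamma_j\le B$, we obtain $\|S_{j+1}\|\le B+5$ and $\|U_{j+1}\|\le1+\sqrt{B+5}\le B$.

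The diagonal of $S_{j+1}$ depends on $W$, and we remove this dependence with a net. Fix a small $\theta>0$. Consider all diagonal matrices $D$ of order at most $N$ with nondecreasing entries in $1+\theta\{0,1,\dots,\lceil B/\theta\rceil\}$. There are only polynomially many of them in $N$. The sequence $\gamma_i$ increases, so one of them is within $\theta$ of $\operatorname{diag}(1+\gamma_0,1+\gamma_1,\dots)$. The two estimates below fail for a fixed $D$ with probability $O(e^{-c\sqrt N})$, so whp they hold for all $D$.

First, let $H=D-W$ and suppose $\lambda_{\min}(H)\ge1/(2B)$. Let $H^{(i)}$ be $H$ without row and column $i$. It is independent of $a_i$ and obeys the same eigenvalue bound. By interlacing, $|\operatorname{tr}H^{-1}-\operatorname{tr}(H^{(i)})^{-1}|\le2B$. The Schur complement formula and (G2) therefore give

$$1/(H^{-1})_{ii}=D_{ii}-N^{-1}\operatorname{tr}H^{-1}+o(1).$$

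Choose $D$ with $\|S_j-H\|\le\theta+o(1)$, and let $\theta\to0$ sufficiently slowly. Then $1/(S_j^{-1})_{ii}=1+\gamma_{i-1}-\gamma_j+o(1)$. The left side is at least $1/B$. Taking $i=1$, and summing the reciprocals over $i$, proves the two parts of (4.10).

Second, for unit $p$ we have $p^TWp=2N^{-1/2}(\|Ap\|-\sqrt m)+O(\mu^{-2})$. Hence $\lambda_{\max}(W-D)=\Psi+o(1)$, where

$$\Psi=\max_{\|p\|=1}\big[2N^{-1/2}(\|Ap\|-\sqrt m)-p^TDp\big].$$

Apply (G4), and then maximize over all $p$ instead of unit $p$:

$$\mathbb E\Psi\le-\omega_*+\mathbb E\max_p\big[2N^{-1/2}g^Tp-p^T(D-\omega_*I)p\big]=-\omega_*+N^{-1}\operatorname{tr}(D-\omega_*I)^{-1}.$$

The function $\Psi$ is $2N^{-1/2}$-Lipschitz in $A$, so (G1) gives $\Psi\le\mathbb E\Psi+2N^{-1/4}$. Approximating $S_{j+1}$ as before proves (4.11). ∎

We can now prove the first main result.

**Theorem 4.5.** *Consider (V1) or (V2) under the assumptions of Section 3, and let $N\to\infty$. Fix $0<t_0<t_*$. Then whp*

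$$\rho_n=1+o(1)\quad(n\le t_0N),\qquad\rho_n\le(Cmu)^{n-t_0N+1}\quad(t_0N<n\le m).$$

*Moreover, for every fixed $\Gamma$ one can choose $t_0<t_*$ such that, with $k_0=\lfloor t_0N\rfloor+1$, whp $F_k=(1+o(1))m$ for all $k\le k_0$ and $J_{k_0}\ge\Gamma m$.*

*Proof.* Take $B=\max\{4,2/(t_*-t_0)\}$, and let $j$ be the largest tame index not exceeding $t_0N$. Consider any sequence of outcomes on which the preceding lemmas hold. By (4.9), the increments of $\gamma_i$ up to $j$ lie between $1/N$ and $(2+B^2)/N$. Along a subsequence, therefore, $j/N\to t_1\le t_0$ and the interpolated $\gamma_{tN}$ converges uniformly to an increasing bi-Lipschitz function $\gamma(t)$ on $[0,t_1]$. By (4.10), $\omega_1:=\gamma(t_1)<1$ and

$$\gamma(t)=\int_0^t\frac{ds}{1+\gamma(s)-\gamma(t)}.$$

After a change of variables, this says that the derivative of $\gamma^{-1}$ solves (2.1). It must equal $\varphi$. Thus $t=\int_0^{\gamma(t)}\varphi$ and $\omega_1<\omega_*$. Combining (4.11) with (2.1) at $\omega_*$ gives

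$$\liminf\lambda_{\min}(S_{j+1})\ge\omega_*-\int_0^{\omega_1}\frac{\varphi(s)\,ds}{1+s-\omega_*}=\int_{\omega_1}^{\omega_*}\frac{\varphi(s)\,ds}{1+s-\omega_*}\ge t_*-t_1\ge\frac2B.$$

So $j+1$ is eventually tame, which forces $j=\lfloor t_0N\rfloor$. Every subsequence gives the same conclusion and the same limit $\gamma$.

Lemma 4.3 now proves the claims on $F_k$ and on $\rho_n$ for $n\le t_0N$. Up to step $k_0$, all columns have norm $\lesssim\sqrt m$ by Lemma 4.2. By (3.1) and (3.2), each later step multiplies the norms of the active parts by at most $Cmu$. This gives the upper bound on $\rho_n$.

By interlacing, $\operatorname{tr}S_i^{-2}$ increases with $i$. Averaging (4.9) over short intervals ending at $j$ shows that

$$1+N^{-1}\operatorname{tr}S_j^{-2}\ge\gamma'(t_0)-o(1).$$

Here $\gamma'(t_0)=1/\varphi(\gamma(t_0))$ tends to infinity as $t_0\uparrow t_*$. Finally, Lemma 4.3(a) and the triangle inequality for the Schatten $4$-norm give

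$$(J_{k_0}/m)^{1/4}\ge(1-o(1))(N^{-1}\operatorname{tr}S_j^{-2})^{1/4}-1.\qquad∎$$

### 4.3 After the threshold

We no longer assume $N\to\infty$. Put

$$d_k=M_k^Tq_k,\qquad w_k=(\mu_k-1)d_k+\mu_kM_k^T\xi_k.$$

Then

$$M_{k+1}=(I-q_kq_k^T)M_k-q_kw_k^T,\qquad K_{k+1}=(K_k-d_kd_k^T)+w_kw_k^T.\tag{4.12}$$

Both terms of $K_{k+1}$ are positive semidefinite, and $\|K_k\|\le\sqrt{J_k}$. Therefore

$$F_{k+1}\le F_k+\|w_k\|^2,\qquad J_{k+1}\ge\|w_k\|^4+\max\{0,\,J_k-2\sqrt{J_k}\|d_k\|^2\}.\tag{4.13}$$

Let $\Omega_k(\theta)$ be the event that $\|K_ka_k\|\ge\theta\sqrt{J_k}$ and $\|M_ka_k\|\le\sqrt{F_k}/\theta$. By (G3) and Markov's inequality, its probability given $a_1,\dots,a_{k-1}$ is at least $1-3\theta$.

**Lemma 4.6.** *In the setting of Lemma 4.2, whp $\|d_k\|^2\lesssim J_k/m$ and $\|w_k\|^2\lesssim\mu^2J_k/m$. If $\Omega_k(\theta)$ occurs and $1/\log m\le\theta\le1$, then $\|w_k\|^2\ge c\,\theta^4\mu^2J_k/F_k$.*

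*Proof.* We omit the index $k$. Since $\|M^{-1}\|\le2$, we have $F\ge m/4$, and $J\ge F^2/m$ always holds. Thus $J/F\ge1/4$ and $\kappa^2\|M\|^2\le\kappa^2\sqrt J\le\kappa^2\sqrt m\,J/F\le J/F$. Lemma 4.2(c) now gives $\|M^T\xi\|\le C\mu^{-1/2}\sqrt{J/F}$.

Next, $d=K(a+\Delta a)/\|M(a+\Delta a)\|$ with $\|\Delta a\|\ll1$. The denominator is at least $\sqrt m/3$, so (4.3) gives the upper bounds. On $\Omega(\theta)$ we have $\|d\|\ge\frac12\theta^2\sqrt{J/F}$. This dominates $\|M^T\xi\|$, and the lower bound follows from $\mu_k\ge c\mu$. ∎

The fourth power in (4.13) makes $J_k$ blow up in finite time.

**Lemma 4.7.** *Fix $0<\epsilon<1/4$, and let $k_2$ be the first index at which $\|w_k\|^2\ge F_k\log m$ among those reached in the construction below. This index is determined by $a_1,\dots,a_{k_2}$, and whp*

$$k_2\le(t_*+\epsilon)N+C\log m,\qquad F_k\lesssim m\quad(k\le k_2).$$

*Proof.* If $N>\log m$, take $k_0$ from Theorem 4.5, with $\Gamma$ to be chosen. Otherwise take $k_0=1$ and $\Gamma=1$. Define $\zeta_k=\mu^4J_k/m^2$, so that $\zeta_{k_0}\ge\Gamma/N$. Fix $\nu>0$ with $n_0m^\nu\ll\mu^2$, and let $k_1$ be the first $k\ge k_0$ with $\zeta_k\ge m^\nu$.

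For $k_0\le k<\min\{k_1,n_0\}$, Lemma 4.6 gives $\|w_k\|^2\lesssim m^{1+\nu}/\mu^2$. By induction and (4.13), $F_k\le2m$ up to index $\min\{k_1,n_0\}$. In this range $\zeta_k\ge\mu^4/(16m)$, so (4.1) gives

$$\|d_k\|^2/\sqrt{J_k}\lesssim\sqrt{\zeta_k}/\mu^2\ll\min\{\zeta_k,1\}.$$

Consequently,

$$\zeta_{k+1}\ge\zeta_k\big(1-o(\min\{\zeta_k,1\})\big)\ \text{ always},\qquad\zeta_{k+1}\ge\zeta_k(1+c\zeta_k)\ \text{ on }\Omega_k(1/6).$$

Here $c\le1$ does not depend on $\Gamma$. The potential $\Phi_k=1/\zeta_k-\log\zeta_k$ thus rises by at most $o(1)$ per step. On $\Omega_k(1/6)$ it falls by at least $c/(1+c\zeta_k)+\log(1+c\zeta_k)\ge c$.

By Azuma's inequality, whp at least $T/3$ of these events occur in the $T$ steps starting at $k_0$, for any deterministic $T\to\infty$. We have $\Phi_{k_0}\le N/\Gamma+\log m$, and $\Phi_k>-\nu\log m$ before $k_1$. Hence whp

$$k_1-k_0\le C_0(N/\Gamma+\log m),$$

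with $C_0$ independent of $\Gamma$. If $N>\log m$, choose $\Gamma=\max\{1,C_0/\epsilon\}$. In both cases $k_1\le(t_*+\epsilon)N+C\log m$, which is smaller than $n_0$ by an unbounded amount.

Let $k_2$ be the first $k\ge k_1$ with $\|w_k\|^2\ge F_k\log m$. The index $k_1$ is determined by the columns before it. Therefore whp $\Omega_k(1/\log m)$ occurs for any fixed number of steps starting at $k_1$. During such steps and before $k_2$, the quantity $F_k$ grows by a factor of at most $1+\log m$ per step, so $F_k\lesssim m$. Lemma 4.6 and (4.13) then give $\zeta_{k+1}\gtrsim\zeta_k^2$.

On the other hand, $F_k\lesssim m$ implies $\zeta_k\lesssim\mu^4\le m^2$. Since $\zeta_{k_1}\ge m^\nu$, the difference $k_2-k_1$ is bounded by a constant depending on $\nu$. ∎

The last lemma shows that alignment with the pivot sustains itself. Angles are measured between lines.

**Lemma 4.8.** *Let $x_l$ be flat, $l\le2m/3$, and $\angle(b,x_l)=\theta\le1/40$. Let $b'$ be the result of applying step $l$ of (4.2) to $b$, with or without rounding errors. Then*

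$$\|b'\|\ge c\mu\|b\|,\qquad\angle(b',x_l)\le C(\theta/\mu+\eta).$$

*Proof.* By scaling, assume $b=x_l+y$ with $y\perp x_l$ and $\|y\|\le\|x_l\|/39$. By (3.1), (3.2), and Lemma 4.1, the coefficient satisfies $g\ge\mu_l(1/4-3/39-4\eta)\ge\mu_l/6$. Moreover, $b'=(1-g)x_l+y+f$ with $\|f\|\le4\eta g\|x_l\|$. Both bounds follow. ∎

**Theorem 4.9.** *Consider (V1) or (V2) under the assumptions of Section 3, and fix $0<\epsilon<1/4$. There are $c,C>0$ with the following property. If the integers $\ell$ and $n\le m$ satisfy*

$$1\le\ell\le\frac m2,\qquad\ell\,\eta\,(N+1)\sqrt m\,\log^Cm\le1,\qquad n\ge(t_*+\epsilon)N+C\log m+\ell,$$

*then whp*

$$\rho_n\ge(c\mu)^\ell\qquad\text{and}\qquad\max_{j\le n}|\widehat R_{jj}|\ge(c\mu)^\ell.$$

*Proof.* Let $k=k_2$ be as in Lemma 4.7, and put $k_3=k+20$ and $p=w_k/\|w_k\|$. Call a vector *aligned at step $l$* if its angle with $x_l$ is at most $1/40$.

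*The next twenty columns.* For $k<j\le k_3$, whp $|p^Ta_j|\ge(\log m)^{-1/8}$ and $\|M_ka_j\|\le\sqrt{F_k}(\log m)^{1/8}$. By (4.4) and Lemma 4.2,

$$b_j^{(k+1)}=M_{k+1}(a_j+\Delta a)+f_{kj},\qquad\|\Delta a\|\ll1.$$

Since $\|w_k\|^2\ge F_k\log m$, equation (4.12) shows that these vectors make angles $o(1)$ with $x_k$. The same holds for $M_{k+1}p$. In particular, they are all aligned at step $k+1$.

Up to the term $f_{k,k+1}$, which has relative size $\lesssim\eta$, the pivot $x_{k+1}$ lies in the range of $A_{k+1}+\Delta A$ with $\|\Delta A\|\ll\sqrt{n_0}$. Hence $x_{k+1}$ is flat with $\|f\|\ll u^{-1/2}$. Every vector at an angle $\ll\mu^{-1/2}$ from $x_{k+1}$ is therefore flat as well.

Apply Lemma 4.8 successively. The pivots $x_{k+1},\dots,x_{k_3}$ stay within an angle $O(1/\mu+\eta)$ of $x_{k+1}$, so they are flat. Any vector that is aligned at one of these steps stays aligned. Following $M_lp$, we obtain

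$$\|M_{k_3}\|\ge(c\mu)^{19}\ge m^3.$$

Flatness also gives $\|\xi_l\|=o(1)$ at these steps. By (4.6) and Lemma 4.2(d), $\|M_l^{-1}\|\le3$ for all $l\le k_3$.

*The following $\ell$ columns.* Let $p'$ be a leading right singular vector of $M_{k_3}$. It is independent of the later columns, so whp

$$|p'^Ta_j|\ge\frac1{\ell\log m}\qquad(k_3<j\le k_3+\ell).$$

Fix such a $j$. Suppose that none of the steps $k,\dots,k_3-1$ multiplies the norm of $b_j$ by more than $\log m$. Then $\|b_j^{(l)}\|\lesssim\sqrt m$ for all $l\le k_3$. By (4.5) and the assumption on $\ell$, with $C$ large enough,

$$b_j^{(k_3)}=M_{k_3}(a_j+\Delta a_j),\qquad\|\Delta a_j\|\le\frac1{2\ell\log m}.$$

This gives $\|b_j^{(k_3)}\|\ge m^3/(2\ell\log m)$, a contradiction.

Let $l$ be the first of these steps that multiplies the norm by more than $\log m$. By (4.5), $\|b_j^{(l)}\|\ge\sqrt m/4$. By (4.2) and (4.4), $b_j^{(l+1)}$ makes an angle $o(1)$ with $x_l$, and hence with $x_{l+1}$. Thus column $j$ is aligned at step $k_3$ and has norm at least $\frac14\sqrt m\log m$.

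*Growth.* For $l\ge k_3$, let $\theta_l$ be the largest angle between $x_l$ and the vectors $b_j^{(l)}$, $l<j\le k_3+\ell$. As long as the pivots are flat, Lemma 4.8 gives

$$\angle(x_{l+1},x_l)\le C(\theta_l/\mu+\eta),\qquad\theta_{l+1}\le2C(\theta_l/\mu+\eta).$$

The pivots therefore turn through a total angle $O(1/\mu+\ell\eta)$. This is $\ll\mu^{-1/2}$, because $\ell\eta\le m^{-1/2}$. By induction, they remain flat up to index $k_3+\ell\le2m/3$, and

$$\|x_{k_3+\ell}\|\ge\tfrac14(c\mu)^\ell\sqrt m\log m.$$

The active part has at least half this norm. The bound on $\rho_n$ follows, and (3.1) gives the bound on $\widehat R$. ∎

**Corollary 4.10.** *Consider (V1) or (V2) under the assumptions of Section 3.*

*(a) If $m\le u^{-4/3+\delta}$ and $0<\epsilon<1/4$ is fixed, then whp $\rho_n=1+o(1)$ for $n\le(t_*-\epsilon)N$, and $\rho_n\ge\exp(m^c)$ for $n\ge(t_*+\epsilon)N$.*

*(b) If $\eta\le m^{-2}$, $n\le m/2$, and $n/\log m\to\infty$, then whp*

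$$\log\rho_n=\big(\max\{n-t_*N,0\}+o(n)\big)\log(mu).$$

*Proof.* In (a), $N$ exceeds a positive power of $m$. By (4.1), Theorem 4.9 allows $\ell=\lceil m^c\rceil=o(N)$ for a small $c$. Apply it with $\epsilon/2$, together with Theorem 4.5.

In (b), every $\ell\le m/2$ is allowed, since $N\ll m^{1/3}$. Also $\log(c\mu)$ and $\log(Cmu)$ are both $(1+o(1))\log(mu)$. We pass to subsequences. If $N/n\to\infty$, Theorem 4.5 applies directly. If $N/n\to0$, combine Theorem 4.9 with the bound $\rho_n\le(Cmu)^n$. If $N/n$ has a positive finite limit, combine the two theorems and let $\epsilon\to0$. ∎

In comparison, suppose that the sums of squares also have relative error $O(\eta)$. The standard argument [8, Thm. 19.4] then gives a columnwise backward error $O(n\eta)$. At the smallest $n$ allowed in Theorem 4.9, this is $O(m^{-1/2})$. Changing only the sums of squares thus separates a vanishing backward error from exponential growth. Pairwise summation in precision $u$ is already accurate enough for this purpose.

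## 5 Relation to the Numerical Experiments

We report no new experiments, but the aligned phase can be seen by hand. Apply (V1) in fp16, with accurate inner products, to the $2^{15}\times2$ matrix of ones. Both squared column norms equal $32768$, below the overflow threshold $65504$. The computed sum of squares stops at $2048$, so $r\approx45.3$ and $g\approx15.7$. The active entries of the second column, which should vanish, become about $-14.7$. The next sum of squares overflows. Theorem 4.9 shows that nearly orthogonal Gaussian columns reach such an aligned state on their own.

The uniformly distributed test matrices of [1] have entries in $[-1,1]$, and rWYQR fails on square ones of order $26000$. The squared norms of their columns are well within the range of fp16, and orthogonal transformations would keep them there. This points to growth as the cause of the overflow. Our theorems are asymptotic and concern Gaussian inputs, so we do not claim that they predict the failure sizes of that particular code.

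Lemma 2.1 also bears on mpWYQR as stated in [1], where the two norms are accurate but $v^Tv$ is evaluated in low precision. Under (3.3), the first unit Householder vector has $v_1^2=1/2+o(1)$ whp, and all its other squared entries are below $u/2$. Recursive summation then gives $\mathrm{fl}(v^Tv)=1/2+o(1)$, so the computed reflector has an eigenvalue $-3+o(1)$. This third sum must also be evaluated accurately, or replaced by its exact value $1$.

## 6 Conclusion

We showed that, in the regime (3.3) and with accurate inner products in the updates, recursive low-precision sums of squares make Householder QR exponentially unstable on Gaussian matrices. When $N/\log m\to\infty$, the instability begins at column $(t_*+o(1))N$, and before that column the growth factor stays near one. A wider exponent range only postpones the resulting overflow, whereas accurate summation removes its cause.

Our analysis does not cover $m\le u^{-6/5}$, recursive low-precision inner products in the updates, or the additional rounding errors of blocked updates. For $\eta$ of order $u$, we proved the growth rate only for a polynomial number of columns beyond the threshold.

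## References

1. P. Benner, M. Köhler, X. Liu, and E. Oktay. Reduced and mixed-precision block Householder QR factorization. arXiv:2610.38537, 2026.
2. R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
3. Å. Björck and C. C. Paige. Loss and recapture of orthogonality in the modified Gram–Schmidt algorithm. *SIAM J. Matrix Anal. Appl.*, 13, 1992.
4. P. Blanchard, N. J. Higham, and T. Mary. A class of fast and accurate summation algorithms. *SIAM J. Sci. Comput.*, 42, 2020.
5. L. Comtet. *Advanced Combinatorics*. Reidel, 1974.
6. M. P. Connolly and N. J. Higham. Probabilistic rounding error analysis of Householder QR factorization. *SIAM J. Matrix Anal. Appl.*, 44, 2023.
7. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.
8. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. 2nd ed., SIAM, 2002.
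9. T. Joffrain, T. M. Low, E. S. Quintana-Ortí, R. van de Geijn, and F. G. Van Zee. Accumulating Householder transformations, revisited. *ACM Trans. Math. Software*, 32, 2006.
10. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.
11. F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121, 1999.
12. M. Mikaitis and W. Woolfenden. Analysis and detection of stagnation in floating-point summation. arXiv:2610.10819, 2026.
13. L. A. Pastur. On the spectrum of random matrices. *Theoret. and Math. Phys.*, 10, 1972.
14. R. Schreiber and C. Van Loan. A storage-efficient WY representation for products of Householder transformations. *SIAM J. Sci. Statist. Comput.*, 10, 1989.
15. L. M. Yang, A. Fox, and G. Sanders. Rounding error analysis of mixed precision block Householder QR algorithms. *SIAM J. Sci. Comput.*, 43, 2021.
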